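# Generalized vector quasi-equilibria on Hadamard manifolds and the dimension of the solution set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a generalized vector quasi-equilibrium problem with $p$ criteria on a compact convex subset of an $n$-dimensional Hadamard manifold. Li and Huang obtained a solution at which, against each feasible alternative, at least one criterion is nonnegative. Under weaker continuity and convexity assumptions, we obtain a solution at which at least $p/(\delta+1)$ criteria are nonnegative against each feasible alternative. Here $\delta$ is the smaller of $n$ and the local dimension of the solution set at that solution. When the underlying set has interior points, we determine exactly which sets of values can be excluded under a given bound on the dimension of the solution set. We also bound the Hausdorff measure of the solution set from below, treat unbounded sets under a coercivity condition, and give applications to quasi-variational inequalities and vector optimization.

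**Keywords** Hadamard manifold · Vector quasi-equilibrium problem · Covering dimension · Helly-type theorem · Vector quasi-variational inequality · Vector optimization

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] is a common model for optimization, variational inequalities and games. Its vector version has $p$ criteria, and a solution is a point against which no feasible alternative makes all of them negative. This is a weak requirement, since a solution of any one of the $p$ scalar problems already meets it. It is natural to ask how many solutions there must be, and how good the best of them is.

On Hadamard manifolds, existence theory goes back to Németh [2] for variational inequalities and to Colao et al. [3] for equilibrium problems. Li and Huang [4, Theorem 3.1] treated the generalized vector quasi-equilibrium problem (GVQEP). They assumed a compact convex set, a continuous constraint map, a convex-valued vector field and a continuous cone-quasi-convex function. Their application to variational inequalities uses an affinity property which forces the manifold to be flat [5]; Bento and Cruz Neto [6] recovered results of this kind on non-flat manifolds. Later work covers abstract problems on noncompact sets [7], scalar problems on Riemannian manifolds [8] and a revised KKM method [9]. In Euclidean spaces, lower semicontinuous constraint maps with a closed set of fixed points suffice [10,11]. These existence theorems weaken the assumptions but keep the notion of solution. The topology of solution sets has mostly been studied under additional structure such as monotonicity (see, for example, [12]).

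Stronger conclusions are known in voting theory. Greenberg [13] showed that, for continuous convex preferences on a compact convex subset of $\mathbb R^n$, some point cannot be defeated by more than the fraction $n/(n+1)$ of the voters. Schofield [14] and Strnad [15] extended this to general voting rules by means of the Nakamura number, and Schofield [16] studied local equilibria on manifolds. Centerpoint theorems with the constant $1/(n+1)$ hold on Hadamard manifolds [17,18]. All these bounds involve the ambient dimension, and for $p\le n+1$ such a bound guarantees only one nonnegative criterion. Karasev [19] proved a central point theorem for continuous maps from a simplex to any finite-dimensional metric space. It is the closest analogue of our result that we know, but the solutions of an equilibrium problem need not admit a continuous parametrization by a simplex.

In this paper we show that the ambient dimension can be replaced by the local dimension of the solution set at the solution that is found. Theorem 3.1 proves this under assumptions weaker than those of [4], with no monotonicity or smoothness. For example, a problem with countably many solutions has a solution at which all criteria are nonnegative. If the solutions form a curve, half of the criteria can be kept nonnegative, whatever $n$ is. Theorem 3.2 shows that our condition on the excluded values is also necessary, on every compact convex set with interior points in every Hadamard manifold. We do not cover every setting of [7–11]; the gain over those papers lies in the conclusion. Applications are given in Section 4.

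## 2 Preliminaries

Throughout, $M$ is a Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. Its dimension is $n\ge1$ and its distance is $d$. We fix a global orthonormal frame and use it to identify each $T_xM$ with $\mathbb R^n$. Then $(x,y)\mapsto\exp_x^{-1}y$ is a continuous map into $\mathbb R^n$. Convexity in $M$ is geodesic convexity, while $\operatorname{co}$ denotes the ordinary convex hull in $\mathbb R^n$. We write $[p]=\{1,\dots,p\}$.

**Proposition 2.1** (see [3,20])

(i) *$\|\exp_x^{-1}y-\exp_x^{-1}y'\|\le d(y,y')$ for all $x,y,y'\in M$.*

(ii) *The function $d(\cdot,a)^2$ is smooth, its Hessian is positive definite, and its gradient at $x$ is $-2\exp_x^{-1}a$.*

(iii) *The nearest point projection $\pi_C$ onto a nonempty closed convex set $C$ is nonexpansive. If $x=\pi_C(u)$, then $\langle\exp_x^{-1}u,\exp_x^{-1}y\rangle\le0$ for all $y\in C$.*

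**Lemma 2.1** *If $C\subseteq M$ is closed and convex and $x\notin C$, then $0\notin\operatorname{co}\{\exp_x^{-1}y:y\in C\}$.*

*Proof* Assume $C\ne\emptyset$ and put $x'=\pi_C(x)$. For $y\in C$,
$$\|\exp_x^{-1}y-\exp_x^{-1}x'\|\le d(x',y)\le d(x,y)=\|\exp_x^{-1}y\|.$$
Squaring gives $2\langle\exp_x^{-1}y,\exp_x^{-1}x'\rangle\ge d(x,x')^2>0$, and the claim follows. □

**Definition 2.1** A set-valued map $P$ between metric spaces is *lower semicontinuous* if, whenever $w_k\to w$ and $y\in P(w)$, there are $y_k\to y$ with $y_k\in P(w_k)$ for all large $k$. Empty values are allowed.

**Definition 2.2** A real function on a convex set is *quasi-convex* if its sublevel sets are convex. A map into $\mathbb R^p$ is *$\mathbb R^p_+$-quasi-convex* if all its coordinates are quasi-convex.

This agrees with [4, Definition 2.5] for the cone $\mathbb R^p_+$, as one sees by taking the coordinatewise maximum of two values as their upper bound.

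**Lemma 2.2** [21, Theorem 3.1‴] *A lower semicontinuous map from a metric space to $\mathbb R^n$ with nonempty convex values, not necessarily closed, has a continuous selection.*

**Lemma 2.3** [22,23] *Let $B$ be homeomorphic to a closed Euclidean ball, and let $G:B\to2^{\mathbb R^m}$ have compact graph and nonempty contractible values. Then every neighborhood of the graph of $G$ contains the graph of a continuous map $B\to\mathbb R^m$.*

We write $\dim$ for covering dimension, with $\dim\emptyset=-1$. The *local dimension* $\dim_wZ$ is the least dimension of an open neighborhood of $w$ in $Z$. It is upper semicontinuous in $w$.

**Lemma 2.4** [24] *Let $Y$ be a separable metric space.*

(i) *Subspaces of $Y$ have dimension at most $\dim Y$, and $\dim Y=\sup_{w\in Y}\dim_wY$ if $Y\neq\emptyset$.*

(ii) *If $k\ge0$ and $\dim Y\le k$, then every continuous map from a closed subset of $Y$ to the $k$-sphere extends to $Y$.*

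(iii) *$\dim Y$ does not exceed the Hausdorff dimension of $Y$.*

Finally, $\mathcal H^k$ is the Hausdorff measure defined by the sums $\sum_l(\operatorname{diam}C_l)^k$, with no normalizing constant.

## 3 Solutions of the generalized vector quasi-equilibrium problem

Let $K\subseteq M$, $S:K\to2^K$ and $A:K\to2^{\mathbb R^m}$. The case $m=n$ is that of a set-valued vector field, and $m=np$ allows $p$ such fields. Let
$$\Gamma=\{w=(x,z):x\in K,\ z\in A(x)\},\qquad F=(f_1,\dots,f_p):\Gamma\times K\to\mathbb R^p.$$
The problem (GVQEP) asks for $(\bar x,\bar z)\in\Gamma$ with
$$\bar x\in S(\bar x)\quad\text{and}\quad F(\bar x,\bar z,y)\notin-\operatorname{int}\mathbb R^p_+,\quad\forall y\in S(\bar x).$$

An *index set* is a nonempty subset $I$ of $[p]$. Let $E_I$ be the solution set of the problem that keeps only the criteria in $I$. Thus $(x,z)\in\Gamma$ belongs to $E_I$ if $x\in S(x)$ and no $y\in S(x)$ has $f_i(x,z,y)<0$ for all $i\in I$. Every $E_I$ is contained in the solution set $E=E_{[p]}$ of (GVQEP).

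We use the following assumptions.

(H1) $K$ is nonempty, compact and convex.

(H2) $S$ is lower semicontinuous with nonempty closed convex values, and $\{x\in K:x\in S(x)\}$ is closed.

(H3) $\Gamma$ is compact, and each $A(x)$ is nonempty and contractible.

(H4) For each $i\in[p]$, the set $\{f_i<0\}$ is open in $\Gamma\times K$, and
$$0\notin\operatorname{co}\{\exp_x^{-1}y:y\in S(x),\ f_i(x,z,y)<0\}\tag{1}$$
whenever $(x,z)\in\Gamma$ and $x\in S(x)$.

**Remark 3.1** The assumptions of [4, Theorem 3.1] imply (H1)–(H4). A continuous map $S$ with closed values has closed graph, which gives (H2). The field $A$ in [4] has convex values, understood to be nonempty, and a closed graph contained in a compact set, which gives (H3).

Finally, $F$ is there continuous and $\mathbb R^p_+$-quasi-convex in $y$, with $F(x,z,x)\in\mathbb R^p_+$. Finitely many points with $f_i(x,z,y)<0$ then lie in a closed convex sublevel set that omits $x$, so (1) follows from Lemma 2.1.

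**Definition 3.1** Let $k\ge0$. A set $\Omega\subseteq\mathbb R^p$ is *$k$-admissible* if for any $v^0,\dots,v^k\in\Omega$, not necessarily distinct, there is $i\in[p]$ with $v^0_i<0,\dots,v^k_i<0$.

This is the Nakamura condition of [14,15], applied to the sets of negative coordinates. The set $-\operatorname{int}\mathbb R^p_+$ is $k$-admissible for every $k$.

Call $X:\Gamma\to\mathbb R^n$ *inward* if each $X(x,z)$ is a finite nonnegative combination of vectors $\exp_x^{-1}y$ with $y\in K$. We first represent each $E_I$ as the zero set of an inward map. The idea of selecting a field of improving directions appears in Schofield's work [14,16], and the treatment of $S$ follows Cubiotti [10].

**Lemma 3.1** *Assume (H1)–(H4). There are continuous inward maps $X_I:\Gamma\to\mathbb R^n$, one for each index set $I$, such that:*

(i) *$X_I^{-1}(0)=E_I$;*

(ii) *if $I_0\cap\dots\cap I_k\ne\emptyset$ and the vectors $X_{I_0}(w),\dots,X_{I_k}(w)$ are all nonzero, then their convex hull omits $0$.*

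*Proof* For $w=(x,z)\in\Gamma$, put
$$P_I(w)=\begin{cases}\{y\in S(x):f_i(w,y)<0\text{ for all }i\in I\},&x\in S(x),\\ S(x),&x\notin S(x).\end{cases}$$
Then $P_I(w)=\emptyset$ exactly when $w\in E_I$.

Let $w_k=(x_k,z_k)\to w$ and $y\in P_I(w)$, and choose $y_k\in S(x_k)$ with $y_k\to y$. If $x\notin S(x)$, then $x_k\notin S(x_k)$ for large $k$, by (H2). If $x\in S(x)$, then $f_i(w_k,y_k)<0$ for all $i\in I$ and large $k$, by (H4). In both cases $y_k\in P_I(w_k)$ eventually. Hence $P_I$ is lower semicontinuous, and in particular $E_I$ is closed.

It follows that
$$Q_I(w)=\operatorname{co}\{\exp_x^{-1}y:y\in P_I(w)\}$$
is lower semicontinuous. For $i\in I$ we have $Q_I(w)\subseteq Q_{\{i\}}(w)$. Moreover $0\notin Q_{\{i\}}(w)$, by (1) if $x\in S(x)$ and by Lemma 2.1 otherwise.

By Lemma 2.2, $Q_I$ has a continuous selection $q_I$ on $\Gamma\setminus E_I$. Take a continuous function $\rho_I\ge0$ on $\Gamma$ with zero set $E_I$. Define $X_I=\rho_Iq_I/\|q_I\|$ off $E_I$ and $X_I=0$ on $E_I$. This map is continuous and inward, and it satisfies (i). The vectors in (ii) are positive multiples of elements of one convex set $Q_{\{i\}}(w)$, which omits $0$. This proves (ii). □

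**Lemma 3.2** *Under (H1) and (H3), every continuous inward map $X:\Gamma\to\mathbb R^n$ has a zero.*

*Proof* By Tietze's theorem, extend $X$ to a bounded continuous map on $K\times\mathbb R^m$. Fix $o\in K$ and a closed ball $B$ centered at $o$, so large that $d(u,K)>\sup\|X\|$ for $u\in\partial B$. Write $\pi=\pi_K$ and $g(u)=\exp_{\pi(u)}^{-1}u$.

By Lemma 2.3, there are continuous maps $a_k:B\to\mathbb R^m$ whose graphs lie within $1/k$ of the graph of $A\circ\pi|_B$. Put
$$\tau_k(u)=g(u)-X(\pi(u),a_k(u)).$$
Since $\|g(u)\|=d(u,K)$, the linear homotopy from $\tau_k$ to $g$ has no zero on $\partial B$. Moving the base point $\pi(u)$ to $o$ along the geodesic in $K$ then deforms $g$ to $\exp_o^{-1}$, again with no zero on $\partial B$. The last map sends $\partial B$ homeomorphically onto a sphere centered at $0$. So $\tau_k|_{\partial B}$ is not null-homotopic in $\mathbb R^n\setminus\{0\}$, and $\tau_k$ has a zero $u_k\in B$.

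A subsequence of $(u_k,a_k(u_k))$ converges to some $(u,z)$ with $z\in A(x)$, where $x=\pi(u)$. Then $X(x,z)=\exp_x^{-1}u$. As $X$ is inward on $\Gamma$, Proposition 2.1(iii) gives
$$\|X(x,z)\|^2=\langle\exp_x^{-1}u,X(x,z)\rangle\le0.\qquad\square$$

The next lemma is a form of Alexandroff's classical sweeping-out argument.

**Lemma 3.3** *Let $U_1,\dots,U_N$ be an open cover of a nonempty compact metric space $Z$. There is an open cover $V_1,\dots,V_N$ of $Z$ with $V_j\subseteq U_j$ such that, for every nonempty $J\subseteq[N]$,*
$$\bigcap_{j\in J}V_j\ne\emptyset\quad\Longrightarrow\quad\dim\bigcap_{j\in J}U_j\ge|J|-1.$$

*Proof* Let $\Delta$ be the standard simplex in $\mathbb R^N$, with faces $\Delta_J$. Consider the continuous maps $t:Z\to\Delta$ with $\{t_j>0\}\subseteq U_j$ for all $j$; a partition of unity is one such map. Let $\mathcal N(t)$ be the simplicial complex of those $J$ for which $\bigcap_{j\in J}\{t_j>0\}\neq\emptyset$. Choose $t$ so that $\mathcal N(t)$ is minimal, and put $V_j=\{t_j>0\}$.

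By monotonicity of dimension, it suffices to treat a maximal $J\in\mathcal N(t)$. Write $|J|=k+1$. The case $k=0$ is clear, so suppose that $k\ge1$ and $\dim\bigcap_{j\in J}U_j\le k-1$.

Let $D$ be a closed $k$-ball in the relative interior of $\Delta_J$, with center $b$. The compact set $t^{-1}(D)$ lies in $\bigcap_{j\in J}U_j$. By Lemma 2.4(ii), the restriction of $t$ to $t^{-1}(\partial D)$ extends to a map $t^{-1}(D)\to\partial D$. Replace $t$ on $t^{-1}(D)$ by this extension. The new map is continuous, because $t^{-1}(D\setminus\partial D)$ is open by the maximality of $J$, and it omits $b$.

Now compose with the map that projects $\Delta_J\setminus\{b\}$ radially onto $\partial\Delta_J$ and fixes the other simplices of $\mathcal N(t)$. No set $\{t_j>0\}$ grows, and $J$ disappears from the complex. This contradicts minimality. □

We can now prove the main result.

**Theorem 3.1** *Let $M$ be an $n$-dimensional Hadamard manifold and assume (H1)–(H4). Then $E$ is nonempty and compact, and it has a connected component $Z$ with the following properties.*

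(a) *Let $U_1,\dots,U_N$ be a relatively open cover of $Z$, and let $I_1,\dots,I_N$ be index sets with $U_j\cap E_{I_j}=\emptyset$ for all $j$. Then there is $J\subseteq[N]$ with $1\le|J|\le n+1$ such that*
$$\bigcap_{j\in J}I_j=\emptyset\quad\text{and}\quad\dim\bigcap_{j\in J}U_j\ge|J|-1.$$

(b) *Put $\delta(w)=\min\{n,\dim_wZ\}$. Let $\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_n$ be subsets of $\mathbb R^p$ such that $\Omega_k$ is $k$-admissible for each $k$. Then there is $\bar w=(\bar x,\bar z)\in Z$ with*
$$F(\bar x,\bar z,y)\notin\Omega_{\delta(\bar w)},\quad\forall y\in S(\bar x).$$

(c) *$Z$ meets every $E_I$. Let $Z'$ and $Z'_I$ be the projections of $Z$ and $Z\cap E_I$ to $K$. If $k\ge1$ and any $k$ of the index sets $I_0,\dots,I_k$ have a common element, then*
$$\mathcal H^k(Z')\ge\frac{\sigma^k}{k!},\qquad\text{where }\ \sigma=\min_{x\in Z'}\sum_{j=0}^kd(x,Z'_{I_j}).$$

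*Proof* By Lemmas 3.1 and 3.2, $E=X_{[p]}^{-1}(0)$ is nonempty and compact. We proceed in four steps.

(I) *Choice of $Z$.* We claim that some component $Z$ of $E$ has the following property.

> (∗) For every finite relatively open cover $(V_j)$ of $Z$ and all index sets $I_j$ with $V_j\cap E_{I_j}=\emptyset$, there is a nonempty $J$ with $|J|\le n+1$, $\bigcap_{j\in J}V_j\ne\emptyset$ and $\bigcap_{j\in J}I_j=\emptyset$.

Suppose that every component fails (∗). We construct an inward map without zeros, patching over the components as in Kinoshita's argument for essential components [25].

Fix a component $Z$, with a cover $(V_j)$ and index sets $(I_j)$ that violate (∗). Choose continuous functions $s_j\ge0$ on $\Gamma$ with $Z\cap\{s_j>0\}=V_j$. Put
$$\theta=\max\Big\{\min_{j\in J}s_j:J\neq\emptyset,\ \bigcap_{j\in J}V_j=\emptyset\Big\},\qquad t_j=\max\{s_j-\theta,0\},$$
with $\theta=0$ if there is no such $J$. On $Z$ we have $\theta=0$, so $t_j=s_j$ there.

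If $\bigcap_{j\in J}V_j=\emptyset$, then at each point of $\Gamma$ some $t_j$ with $j\in J$ vanishes. Since (∗) is violated, it follows that for every $w\in\Gamma$,
$$\text{any $n+1$ or fewer of the sets $I_j$ with $t_j(w)>0$ have a common element.}\tag{2}$$
Define
$$Y_Z=\sum_jt_jX_{I_j},\qquad O_Z=\Big\{w\in\Gamma:\sum_jt_j(w)\|X_{I_j}(w)\|>0\Big\}.$$
The set $O_Z$ is open. It contains $Z$, because the $V_j$ cover $Z$ and $V_j\cap E_{I_j}=\emptyset$.

In a compact Hausdorff space, a component is the intersection of the closed-and-open sets containing it. Hence some closed-and-open subset of $E$ lies between $Z$ and $O_Z$. Taking a finite subcover and successive differences, we split $E$ into disjoint compact sets $C_1,\dots,C_r$ with $C_l\subseteq O_{Z_l}$ for suitable components $Z_l$.

Choose continuous functions $\chi_l\ge0$ on $\Gamma$ with pairwise disjoint supports and $\chi_l>0$ on $C_l$. The map
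$$X=X_{[p]}+\sum_{l=1}^r\chi_lY_{Z_l}$$
is continuous and inward. By Lemma 3.2 it has a zero $w$.

Expand $X(w)$ as a sum of nonnegative multiples of vectors $X_I(w)$. At least one term is nonzero: $X_{[p]}(w)$ if $w\notin E$, and a term of $\chi_l(w)Y_{Z_l}(w)$ if $w\in C_l$. So $0$ lies in the convex hull of the nonzero terms. By Carathéodory's theorem, it lies in the convex hull of at most $n+1$ of them. At most one $\chi_l(w)$ is nonzero, so by (2) the index sets of these terms have a common element. This contradicts Lemma 3.1(ii).

From now on, $Z$ is a component satisfying (∗).

(II) *Proof of* (a). Apply (∗) to the cover $(V_j)$ that Lemma 3.3 associates with $(U_j)$.

(III) *Proof of* (b). Suppose that for each $w=(x,z)\in Z$ there is $y\in S(x)$ with $v^w:=F(w,y)\in\Omega_{\delta(w)}$. The set $I^w=\{i:v^w_i<0\}$ is nonempty by admissibility, and $w\notin E_{I^w}$. Since $\delta$ is integer-valued and upper semicontinuous,
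$$U^w=\{w'\in Z\setminus E_{I^w}:\delta(w')\le\delta(w)\}$$
is an open neighborhood of $w$ in $Z$. Applying (a) to a finite subcover, we find $k\le n$ and $w_0,\dots,w_k\in Z$ such that
$$I^{w_0}\cap\dots\cap I^{w_k}=\emptyset,\qquad\dim(U^{w_0}\cap\dots\cap U^{w_k})\ge k.$$
By Lemma 2.4(i), the second intersection contains a point $w'$ with $\dim_{w'}Z\ge k$. Then $\delta(w_j)\ge\delta(w')\ge k$ for every $j$. Hence $v^{w_0},\dots,v^{w_k}$ all lie in $\Omega_k$. They have no common negative coordinate, which contradicts $k$-admissibility.

(IV) *Proof of* (c). If $Z\cap E_I=\emptyset$, then the cover of $Z$ by itself, with index set $I$, violates (∗). So $Z$ meets every $E_I$.

Put $\rho_j(x)=d(x,Z'_{I_j})$, and regard $\rho_j$ also as a function on $Z$. We claim that the image of $Z'$ under $\rho=(\rho_1,\dots,\rho_k)$ contains every $t\in(0,\infty)^k$ with $t_1+\dots+t_k<\sigma$. Suppose that such a $t$ is omitted. Put $\phi_0=0$, $\phi_j=\rho_j-t_j$ for $j\ge1$, and
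$$V_j=\{w\in Z:\rho_j(w)>0,\ \phi_j(w)>\min_l\phi_l(w)\},\qquad0\le j\le k.$$
These open sets have no common point, and $V_j\cap E_{I_j}=\emptyset$.

They also cover $Z$. Given $w$, choose $j$ maximizing $\phi_j(w)$. The numbers $\phi_l(w)$ are not all equal, because $t$ is omitted, so $\phi_j(w)>\min_l\phi_l(w)$. If $j\ge1$, then $\rho_j(w)\ge t_j>0$. If $j=0$, then $\rho_l(w)\le t_l$ for all $l\ge1$, so $\rho_0(w)\ge\sigma-\sum_lt_l>0$. In both cases $w\in V_j$.

Since any $k$ of the $I_j$ intersect, the set $J$ in (∗) must be $\{0,\dots,k\}$. This is impossible, as the $V_j$ have no common point. The claim follows.

Thus $\rho(Z')$ has Lebesgue measure at least $\sigma^k/k!$. Each $\rho_j$ is 1-Lipschitz, so $\rho$ maps a set of diameter $\varepsilon$ into a cube of side $\varepsilon$. Every countable cover of $Z'$ by sets of diameters $\varepsilon_l$ therefore satisfies $\sum_l\varepsilon_l^k\ge\sigma^k/k!$. □

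**Corollary 3.1** *Assume (H1)–(H4), and let $Z$ and $\delta$ be as in Theorem 3.1.*

(i) *There is $\bar w=(\bar x,\bar z)\in Z$ such that*
$$\#\{i:f_i(\bar x,\bar z,y)\ge0\}\ge\frac{p}{\delta(\bar w)+1},\quad\forall y\in S(\bar x).$$

(ii) *Let $k=\min\{n,\dim Z\}$, and let $\mathcal W$ be a family of index sets in which any $k+1$ or fewer members intersect. Then some point of $Z$ belongs to $E_I$ for every $I\in\mathcal W$.*

(iii) *Either $\dim Z\ge p-1$, or some $(\bar x,\bar z)\in Z$ has at least two nonnegative criteria against every $y\in S(\bar x)$.*

(iv) *If $E$ is totally disconnected, for instance countable, then some solution satisfies $F(\bar x,\bar z,y)\in\mathbb R^p_+$ for all $y\in S(\bar x)$.*

*Proof* For (i), let $\Omega_k$ consist of the vectors with fewer than $p/(k+1)$ nonnegative coordinates. These sets decrease with $k$. The nonnegative coordinates of $k+1$ members of $\Omega_k$ cannot exhaust $[p]$, so $\Omega_k$ is $k$-admissible and Theorem 3.1(b) applies.

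For (ii), let $\Omega$ consist of the vectors that are negative on all of some $I\in\mathcal W$. Take $\Omega_j=\Omega$ for $j\le k$ and $\Omega_j=\emptyset$ for $j>k$.

Parts (iii) and (iv) follow from (i). In (iv), $Z$ is a point and $\delta=0$. □

Compactness of $K$ can be replaced by a coercivity condition of the kind used in [11].

**Corollary 3.2** *Let $K$ be closed and convex, let $A$ have nonempty contractible values, and assume (H2) and (H4). Suppose that there are $o\in K$ and $R>0$ such that:*

(i) *$\Gamma_R=\{(x,z)\in\Gamma:d(x,o)\le R\}$ is compact;*

(ii) *for each $(x,z)\in\Gamma$ with $d(x,o)=R$ there is $y\in S(x)$ with $d(y,o)<R$, and if $x\in S(x)$, this $y$ can be chosen with $F(x,z,y)\in-\operatorname{int}\mathbb R^p_+$.*

*Then $E$ has a compact component $Z$ for which (a)–(c) of Theorem 3.1 and the conclusions of Corollary 3.1 hold.*

*Proof* Carry out the construction of Lemma 3.1 on $\Gamma_R$. When $d(x,o)=R$, replace $P_I(w)$ by its intersection with the open ball of radius $R$ about $o$. By (ii), these intersections are nonempty. Lower semicontinuity is kept, since the values are intersected with a fixed open set, and only over a closed set of arguments.

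The resulting maps $X_I$ have zero sets $E_I\cap\Gamma_R$ and satisfy Lemma 3.1(ii). They are inward for the compact convex set $K_R=\{x\in K:d(x,o)\le R\}$. Indeed, if $d(x,o)<R$ and $y\in K$, then an initial part of the geodesic from $x$ to $y$ lies in $K_R$.

Lemma 3.2 and the proof of Theorem 3.1 now apply on $\Gamma_R$ and give a component $Z$ of $E\cap\Gamma_R$. No solution has $d(x,o)=R$, so $Z$ is a component of $E$. □

We next show that admissibility is also necessary. The set $\Omega$ below is arbitrary; it need not be a cone, open or convex.

**Theorem 3.2** *Let $K$ be a compact convex set with nonempty interior in an $n$-dimensional Hadamard manifold. Let $0\le k\le n$ and $\Omega\subseteq\mathbb R^p$. The following are equivalent.*

(i) *$\Omega$ is $k$-admissible.*

(ii) *Every (GVQEP) on $K$ that satisfies (H2)–(H4) and $\min\{n,\dim E\}\le k$ has a solution $(\bar x,\bar z)$ with $F(\bar x,\bar z,y)\notin\Omega$ for all $y\in S(\bar x)$.*

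(iii) *Such a solution exists whenever $S\equiv K$, $A\equiv\{0\}$, $\dim E\le k$, and $F$ is continuous, $\mathbb R^p_+$-quasi-convex in $y$ and zero for $y=x$.*

*Proof* To see that (i) implies (ii), apply Theorem 3.1(b) with $\Omega_j=\Omega$ for $j\le k$ and $\Omega_j=\emptyset$ for $j>k$. By Remark 3.1, (ii) implies (iii).

Suppose that (i) fails, and take $v^0,\dots,v^k\in\Omega$ with no common negative coordinate. We construct a problem that violates (iii), omitting the variable $z$.

Fix $o\in\operatorname{int}K$. Let $u_0,\dots,u_k\in T_oM$ be the vertices of a regular $k$-simplex centered at $0$, so small that $a_j=\exp_ou_j\in K$. For $k=0$ this means $u_0=0$. Put
$$g_j=d(\cdot,a_j)^2-\|u_j\|^2,\qquad g=\min_jg_j.$$
Each $g_j$ is convex and vanishes at $o$, with gradient $-2u_j$ there. So $o$ minimizes $\sum_jg_j$, and hence $\max_jg_j\ge0$ everywhere.

There are $y_0,\dots,y_k\in K$ and $\eta>0$ with
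$$g_l(y_l)\ge\eta,\qquad g_j(y_l)\le-2\eta\quad(j\ne l).\tag{3}$$
For $k\ge1$, take $y_l=\exp_o(-\varepsilon u_l)$ with $\varepsilon$ small, and use $\langle u_j,u_l\rangle<0$ for $j\ne l$. For $k=0$, take any $y_0\in K\setminus\{o\}$.

Choose $L>0$ with $L\eta\ge\max_{i,j}|v^j_i|$, and define
$$f_i(x,y)=\max_{0\le j\le k}\min\Big\{v^j_i+L\big(g_j(x)-g(x)\big),\ L\big(g_j(y)-\max\{g_j(x),-\eta\}\big)\Big\}.$$
This function is continuous. In $y$ it is a maximum of nondecreasing functions of convex functions, so it is quasi-convex. We check three further properties.

(I) *$f_i(x,x)=0$.* For $y=x$, the second entry of each minimum is at most $0$, with equality if $g_j(x)\ge-\eta$. It suffices to find such a $j$ whose first entry is nonnegative. If $g(x)\ge-\eta$, take $j$ with $v^j_i\ge0$. If $g(x)<-\eta$, take $j$ with $g_j(x)\ge0$; its first entry is at least $v^j_i+L\eta\ge0$.

(II) *$g\le0$ on $E$, and $\dim E\le k$.* If $g_j(y)<g_j(x)$ for all $j$, then all $f_i(x,y)$ are negative. Taking $y=o$ shows that $g\le0$ on $E$.

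Let $x\in K$ and suppose that $0\notin\operatorname{co}\{\exp_x^{-1}a_j:0\le j\le k\}$. By separation there is a common descent direction of the $g_j$ at $x$, so some $y\in M$ is strictly closer than $x$ to every $a_j$. The same holds for $\pi_K(y)$, and therefore $x\notin E$.

Every $x\in E$ is thus a critical point of $\sum_j\lambda_jg_j$ for some $\lambda$ in the standard $k$-simplex. This function is coercive with positive definite Hessian. It has exactly one critical point, which depends smoothly on $\lambda$ by the implicit function theorem. So $E$ lies in a Lipschitz image of a $k$-simplex, and $\dim E\le k$ by Lemma 2.4(iii).

(III) *For each $x\in E$, the map $F(x,\cdot)$ takes a value in $\Omega$.* Choose $l$ with $g_l(x)=g(x)\le0$, and let $y=y_l$. The $l$-th minimum has first entry $v^l_i$, and by (3) its second entry is at least $L\eta$. It therefore equals $v^l_i$. By (3), every other minimum is at most $-L\eta\le v^l_i$. Hence $F(x,y_l)=v^l\in\Omega$.

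Thus (iii) fails. □

**Remark 3.2** (i) For $k=n$ the restriction on $E$ is void. The problems constructed above satisfy the assumptions of [4, Theorem 3.1]. So the sets of values that can always be excluded at a solution under those assumptions are exactly the $n$-admissible sets. For $p\ge2$, the set $-\mathbb R^p_+\setminus\{0\}$ is not among them.

(ii) The count in Corollary 3.1(i) is optimal for all $p$ and all $k\le n$. Split $[p]$ into $k+1$ possibly empty blocks of size at most $\lceil p/(k+1)\rceil$, and let $v^j$ be $0$ on the $j$-th block and $-1$ elsewhere. The construction gives a problem with $\dim E\le k$ in which no solution keeps more than $\lceil p/(k+1)\rceil$ criteria nonnegative against every $y$.

The following example shows the gain over bounds in terms of $n$.

**Example 3.1** Let $K$ be nonempty, compact and convex, with $S\equiv K$ and $A\equiv\{0\}$. Let $h_1,h_2$ be continuous strictly convex functions on $K$, and let $\alpha_1,\dots,\alpha_p:K\to[0,1]$ be arbitrary continuous functions. Put
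$$f_i(x,y)=\alpha_i(x)\big(h_1(y)-h_1(x)\big)+\big(1-\alpha_i(x)\big)\big(h_2(y)-h_2(x)\big).$$
Assumptions (H1)–(H4) hold by Remark 3.1.

The function $h_1$ is injective on $E$. Indeed, if $x\ne x'$, $h_1(x)=h_1(x')$ and $h_2(x')\le h_2(x)$, then both functions are smaller at the midpoint than at $x$, so $x\notin E$. Hence the compact set $E$ embeds in $\mathbb R$, and $\dim E\le1$.

Corollary 3.1(i) gives a solution with at least $p/2$ nonnegative criteria against every $y$. For $n\ge p-1$, both [4, Theorem 3.1] and the bound $p/(n+1)$ give only one.

## 4 Applications

We apply the results of Section 3 first to quasi-variational inequalities and then to vector optimization.

### 4.1 Generalized vector quasi-variational inequalities

Let $V_1,\dots,V_p$ be set-valued vector fields on $K$. We seek $\bar x\in S(\bar x)$ and $\bar z_i\in V_i(\bar x)$ such that
$$\big(\langle\bar z_i,\exp_{\bar x}^{-1}y\rangle\big)_{i\in[p]}\notin-\operatorname{int}\mathbb R^p_+,\quad\forall y\in S(\bar x).$$
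Let $E$ be the set of solutions $(\bar x,\bar z_1,\dots,\bar z_p)$. The next theorem strengthens [4, Theorem 4.1]. Its proof needs no convexity of $y\mapsto\langle z,\exp_x^{-1}y\rangle$, so the obstruction found in [5] does not arise.

**Theorem 4.1** *Let $M$ be an $n$-dimensional Hadamard manifold and assume (H1) and (H2). Suppose that each $V_i$ has compact graph and nonempty contractible values. Then $E$ has a component with properties (a)–(c) of Theorem 3.1. In particular, there is $\bar w=(\bar x,\bar z_1,\dots,\bar z_p)\in E$ such that*
$$\#\{i:\langle\bar z_i,\exp_{\bar x}^{-1}y\rangle\ge0\}\ge\frac{p}{1+\min\{n,\dim_{\bar w}E\}},\quad\forall y\in S(\bar x).$$

*Proof* Take $A=V_1\times\dots\times V_p$ and $f_i(x,z,y)=\langle z_i,\exp_x^{-1}y\rangle$. Then (H3) holds and $F$ is continuous. The convex hull in (1) lies in the convex set $\{u:\langle z_i,u\rangle<0\}$, which omits $0$. So (H4) holds. Apply Theorem 3.1 and Corollary 3.1(i), noting that $\dim_{\bar w}Z\le\dim_{\bar w}E$. □

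### 4.2 Vector optimization problems

Let $h=(h_1,\dots,h_p):K\to\mathbb R^p$. Call $x$ *weakly efficient for $I$* if $x\in S(x)$ and no $y\in S(x)$ has $h_i(y)<h_i(x)$ for all $i\in I$. Let $E$ be the set of points that are weakly efficient for $[p]$.

**Theorem 4.2** *Let $M$ be a Hadamard manifold, assume (H1) and (H2), and let $h$ be continuous and $\mathbb R^p_+$-quasi-convex.*

(i) *There is $\bar x\in E$ such that, with $k=\dim_{\bar x}E$, no $y\in S(\bar x)$ strictly improves more than $pk/(k+1)$ of the objectives.*

(ii) *If $\mathcal W$ is a family of index sets in which any $\dim E+1$ or fewer members intersect, then a single point is weakly efficient for every $I\in\mathcal W$.*

*Proof* Take $A\equiv\{0\}$ and $F(x,z,y)=h(y)-h(x)$. Assumption (H3) is clear, and (H4) holds by Remark 3.1. The assertions follow from Corollary 3.1(i) and (ii). □

**Remark 4.1** For $M=\mathbb R^n$ and $S\equiv K$, and with $n$ in place of the dimensions of $E$, Theorem 4.2 is the core existence theorem of Greenberg, Schofield and Strnad [13–15] for preferences given by continuous quasi-convex cost functions. Theorem 4.2 allows curvature and moving constraints, and it needs only the dimension of the weakly efficient set.

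## References

1. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
2. Németh, S.Z.: Variational inequalities on Hadamard manifolds. Nonlinear Anal. **52**, 1491–1498 (2003)
3. Colao, V., López, G., Marino, G., Martín-Márquez, V.: Equilibrium problems in Hadamard manifolds. J. Math. Anal. Appl. **388**, 61–77 (2012)
4. Li, X.B., Huang, N.J.: Generalized vector quasi-equilibrium problems on Hadamard manifolds. Optim. Lett. **9**, 155–170 (2015)
5. Kristály, A., Li, C., López, G., Nicolae, A.: What do 'convexities' imply on Hadamard manifolds? arXiv:1408.0591
6. Bento, G.C., Cruz Neto, J.X.: Existence results for particular instances of the vector quasi-equilibrium problem on Hadamard manifolds. arXiv:1506.03334
7. Lu, H., Wang, Z.: Abstract generalized vector quasi-equilibrium problems in noncompact Hadamard manifolds. J. Inequal. Appl. (2017). doi:10.1186/s13660-017-1375-2
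8. Li, C., Wang, X., López, G., Yao, J.C.: Equilibrium problems on Riemannian manifolds with applications. arXiv:1801.02752
9. Bento, G.C., Cruz Neto, J.X., Melo, I.D.L.: Elements of convex geometry in Hadamard manifolds with application to equilibrium problems. arXiv:2107.02223
10. Cubiotti, P.: Existence of solutions for lower semicontinuous quasi-equilibrium problems. Comput. Math. Appl. **30**, 11–22 (1995)
11. Cotrina, J., Hantoute, A., Svensson, A.: Coerciveness condition for quasi-equilibrium problems. arXiv:1901.09116
12. Hieu, V.T.: Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities. arXiv:1804.01078
13. Greenberg, J.: Consistent majority rules over compact sets of alternatives. Econometrica **47**, 627–636 (1979)
14. Schofield, N.: Social equilibrium and cycles on compact sets. J. Econ. Theory **33**, 59–71 (1984)
15. Strnad, J.: The structure of continuous-valued neutral monotonic social functions. Soc. Choice Welf. **2**, 181–195 (1985)
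16. Schofield, N.: Existence of equilibrium on a manifold. Math. Oper. Res. **9**, 545–557 (1984)
17. Rusciano, A.: A Riemannian corollary of Helly's theorem. arXiv:1804.10738
18. Jiang, Y., Chang, X., Mostajeran, C.: Horospherical depth and Busemann median on Hadamard manifolds. arXiv:2604.18242
19. Karasev, R.N.: A topological central point theorem. Topology Appl. **159**, 864–868 (2012)
20. Sakai, T.: Riemannian Geometry. American Mathematical Society, Providence (1996)
21. Michael, E.: Continuous selections. I. Ann. Math. **63**, 361–382 (1956)
22. Mas-Colell, A.: A note on a theorem of F. Browder. Math. Program. **6**, 229–233 (1974)
23. Górniewicz, L., Granas, A., Kryszewski, W.: On the homotopy method in the fixed point index theory of multi-valued mappings of compact absolute neighborhood retracts. J. Math. Anal. Appl. **161**, 457–473 (1991)
24. Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press, Princeton (1941)
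25. Kinoshita, S.: On essential components of the set of fixed points. Osaka Math. J. **4**, 19–22 (1952)
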